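\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Cooperation Without Trust in Piecewise-Stationary Multi-agent Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider agents on a graph who face the same $M$-armed bandit for $T$ rounds, during which the best arm goes through at most $N$ phases. An unknown set of agents, possibly a majority, can raise false alarms, suppress true ones and forge observations. We determine how much an agent can gain from its neighbors while staying protected against them. For a fixed number of arms and a fixed reward gap, and up to logarithmic factors, the answer is the same on every graph: guaranteeing regret $Q\ge\sqrt{MNT}$ against all faults adds $MT/Q$ per agent to the optimal fault-free regret. In particular, an agent that is never worse off than a lone learner can gain a factor of $N$ from cooperation, and no more. The upper bounds come from one policy, Verified Cooperation (V-Coop), which sends no messages and needs no separation between change points. Without knowing the graph or the faulty agents, it matches the best policy that knows both, up to an additive $\sqrt{MT/N}$ per agent and a one-time polylogarithmic cost per faulty neighbor.
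\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB) problem, a learner repeatedly chooses an arm and sees only that arm's reward. When the rewards can change, learning never finishes. An arm that was poor may have become the best, and the only way to find out is to pull it. This monitoring costs a lone agent regret of order $\sqrt{MNT}$, even when the best arm is easy to recognize.

A network can share the cost, because one agent's discovery can alert the others. An agent benefits by monitoring less and relying on its neighbors, so it needs some defense against unreliable ones. Cheng and Maghsudi \cite{cheng} study piecewise-stationary bandits on an observation graph and filter alarms by a majority vote in each neighborhood. Their vote is designed for occasional statistical errors. If half of an agent's neighbors misbehave, they can make it restart in every round, and a silent majority can prevent every restart.

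Two obstacles stand in the way of a stronger defense. First, a neighbor who will stay silent at the next change looks exactly like a reliable one until that change occurs. Second, a neighbor who raises a false alarm always has an alibi: the environment may have changed and then changed back. Blocking such neighbors risks disconnecting honest agents, while forgiving them lets a liar waste time indefinitely. We ask how much of the benefit of cooperation survives these obstacles.

\subsection{Related Work}
For one agent, regret $\tO(\sqrt{MNT})$ is attainable with knowledge of $N$ \cite{exp3} and without it \cite{adswitch}, even when $N$ counts only switches of the best arm \cite{suk,abbasi}. Detection-based policies combine forced exploration with restarts and assume well-separated changes \cite{besson,dal}. Reference \cite{besson} raises the exploration rate with the number of detected changes. Reference \cite{gm} shows that small stationary regret forces large regret after a change. That argument is the starting point of our lower bounds.

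For stationary rewards and honest agents, cooperation divides the leading regret term by the number of agents on any connected graph \cite{martinez,barnea}. With changing rewards, \cite{cheng} gives a group regret bound that is linear in the number of agents, so it does not show a gain from cooperation. Reference \cite{peng} treats time-varying heterogeneous rewards, with guarantees expressed through the flooding time of the network.

The closest work on faulty agents is \cite{vial1,vial2}. There, honest agents exchange arm recommendations and temporarily block neighbors whose recommendations perform poorly. We borrow the idea of testing recommendations and blocking their sources. Those papers assume stationary rewards, so neither obstacle above arises. Reference \cite{ak} allows dishonest agents and adversarial rewards, but competes with fixed choices. Trade-offs between performance with good and with bad advice are familiar from algorithms with predictions \cite{lv}. We know of no earlier characterization of such a trade-off for tracking a changing best arm on a network.

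\subsection{Our Contribution}
In this summary, $M$ and the reward gap are fixed and logarithmic factors are omitted. Let $k_r(v)$ be the number of agents that $v$ reaches by paths of at most $r$ edges through honest agents. Let $\rho_v=\min_r\{r+\sqrt{MT/(Nk_r(v))}\}$.
\begin{itemize}
\item We propose V-Coop. For every graph and every faulty set, it gives each honest agent $v$ regret at most $\sqrt{MT/N}+N\rho_v+f_v$, where $f_v$ is the number of faulty neighbors of $v$. If $N$ is unknown, the first term becomes $\sqrt{MT}$.
\item We remove the alibi by verifying each alarm at a suitably randomized time. With high probability no honest neighbor is ever blocked, however short the phases are. The cost $f_v$ is therefore not multiplied by $N$.
\item We show that each term is needed. A policy that knows the graph, the faulty set and $N$ still has group regret at least $N\sum_v\rho_v$. A policy that is never worse than a lone learner pays the first term at every agent. On some graphs every policy pays $f_v$.
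\item We determine the full trade-off between fault-free and worst-case regret on every graph. Among policies that guarantee each honest agent regret $Q\ge\sqrt{MNT}$ under all faults, the optimal fault-free group regret is $\sum_v(MT/Q+N\rho_v)$.
\end{itemize}
\textbf{Section~\ref{sec:model}} defines the model and \textbf{Section~\ref{sec:alg}} describes the policy. \textbf{Section~\ref{sec:ana}} states the upper and lower bounds, and \textbf{Section~\ref{sec:ex}} evaluates them on specific networks. \textbf{Section~\ref{sec:con}} discusses what remains open. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}
A set $\cK$ of $K$ agents forms an undirected graph $\cG$. In each round $t\le T$, agent $v$ pulls an arm $I_t^v\in\{1,\dots,M\}$, where $M\ge2$. A pull of arm $m$ returns a reward in $[0,1]$ with mean $\mu_t^m$. The reward distributions are fixed in advance and are the same for all agents. Rewards are independent across agents and rounds.

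\begin{assumption}\label{ass}
In every round one arm has a mean $\mu_t^*$ that exceeds all other means by at least a known $\Delta\in(0,1]$. The horizon splits into at most $N$ intervals, called \emph{phases}, on each of which the best arm is constant.
\end{assumption}
Phases may be arbitrarily short, and the means may vary within a phase. The piecewise-stationary model of \cite{cheng} with minimum gap $\Delta$ is a special case.

As in \cite{cheng}, after each round an agent sees its neighbors' arms and rewards. Our lower bounds also allow shared randomness and arbitrary messages between neighbors after each round. Our policy uses only the observed arms.

A fixed, unknown set $\cH\subseteq\cK$ of \emph{honest} agents follows the policy. The other agents are \emph{faulty}. They may show arbitrary arms, rewards and messages, and may show different ones to different neighbors. They may collude, and they know the instance and the entire past. They cannot foresee an honest agent's private coin tosses or rewards. A \emph{scenario} consists of an instance, a set $\cH$ and a behavior of the faulty agents. The regret of $v\in\cH$ is
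\[
R_T^v=\E\sum_{t=1}^T\big(\mu_t^*-\mu_t^{I_t^v}\big),
\]
and the \emph{group regret} is $\sum_{v\in\cH}R_T^v$.

\begin{definition}[Safety]
A policy is \emph{$Q$-safe for $N$ phases} if $R_T^v\le Q$ for every honest agent in every scenario that satisfies Assumption~\ref{ass}.
\end{definition}

For $v\in\cH$, let $f_v$ be the number of its faulty neighbors. Let $k_r^{\cH}(v)$ be the size of the ball of radius $r$ around $v$ in the induced graph $\cG[\cH]$, which need not be connected. Define
\begin{equation}\label{eq:rho}
\rho_v^{\cH}=\min_{r\in\{0,1,2,\dots\}}\Big\{r+\sqrt{\frac{MT}{N\,k_r^{\cH}(v)}}\Big\}.
\end{equation}
This balances the time news needs to cross a ball against the cost of monitoring when the whole ball shares it. It is an analogue of the Mettu--Plaxton radius in facility location \cite{mp}.

\section{The V-Coop Algorithm}\label{sec:alg}
\textbf{Notations.} Set
\[
L=\lceil4\log_2(2KMT)\rceil,\qquad B=1+\lceil 6ML/\Delta^2\rceil,\qquad J=\lfloor T/B\rfloor .
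\]
Any common upper bound on $K$ can replace $K$ here. The notation $\tO$ hides factors polynomial in $\log(KT)$, for fixed $M$ and $\Delta$. \textbf{Table~\ref{tab:not}} lists the state of the policy.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:not}
\begin{tabular}{|c|l|}\hline
$a_j^v$ & Arm held by agent $v$ at the start of slot $j$\\\hline
$x_j^v$ & Age of that arm\\\hline
$S_v$ & Exploration budget of $v$, a parameter in $(0,T]$\\\hline
$p_j^v$ & Exploration probability of $v$, initially $S_v/T$\\\hline
$A^{wu}$ & Number of checks of $w$ prompted by neighbor $u$\\\hline
$C^{wu}$ & Number of credits that $w$ has given to $u$\\\hline
\end{tabular}
\end{table}

V-Coop rests on three rules:\\
(1) An agent changes its arm only on the evidence of its own samples.\\
(2) It verifies a neighbor's switch with a probability that doubles for as long as the neighbor keeps the new arm.\\
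(3) It explores more whenever its own exploration finds a change.

\subsection{Slots and Checks}
Time is divided into $J$ \emph{slots} of $B$ rounds. In the first round of a slot, each agent \emph{displays} the arm it holds by playing it. In the other rounds it either keeps playing that arm or performs a \emph{check}. A check pulls an independent, uniformly random arm in each round. Its \emph{result} is the arm with the largest total reward, with ties broken by index. The agent holds the result from the next slot on. In the rounds after slot $J$ it plays the arm it holds.

The \emph{age} $x_j^u$ is the number of consecutive slots, up to and including $j$, in which $u$ has displayed its current arm. Every agent computes its neighbors' ages from what they show it. All agents start with arm $1$ at age $1$.

\subsection{V-Coop Decision-Making Policy}
\begin{definition}[Checking rule]\label{def:check}
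A neighbor $u$ is an \emph{informant} of $w$ in slot $j$ if $w$ has not blocked $u$, $a_j^u\ne a_j^w$, and $x_j^u\le\min\{2L,x_j^w\}$. After the display round, $w$ tosses independent private coins. It checks if at least one of the following \emph{reasons} holds:
\begin{enumerate}
\item \emph{Probation:} $x_j^w\le2L$.
\item \emph{Exploration:} its exploration coin fires, which has probability $p_j^w$.
\item \emph{Alarm:} its coin for some informant $u$ fires, which has probability $\min\{1,2^{x_j^u-L}\}$. We then say that $u$ \emph{prompts} the check. Each such $u$ counts as a separate reason.
\end{enumerate}
\end{definition}

\begin{definition}[Blocking rule]\label{def:block}
Whenever $u$ prompts a check of $w$, the counter $A^{wu}$ increases by one. If $u$ was the only reason for the check and the result is $a_j^u$, then $C^{wu}$ also increases by one. Agent $w$ blocks $u$ permanently once $A^{wu}>30(C^{wu}+L)$.
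\end{definition}

\begin{remark}
An honest informant is on probation, so it repeats the same experiment that $w$ would run. Its alarm survives a slot with exactly the probability that a check by $w$ would confirm it. The verification probability starts near zero and at most doubles per slot. The chance of a check in one slot is therefore paid for by the chance of a credit shortly before, wherever the change points lie. The same insensitivity to a shift by one underlies the geometric mechanism in differential privacy \cite{grs}.
\end{remark}

\begin{algorithm}[ht]
\caption{V-Coop for agent $w$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialization} $a\leftarrow1$; $p\leftarrow S_w/T$; $A^{wu}\leftarrow0$ and $C^{wu}\leftarrow0$ for all neighbors $u$.
\FOR{$j=1,\dots,J$}
\STATE Play $a$, observe the neighbors' displayed arms, and update all ages.
\STATE Toss the coins of Definition~\ref{def:check}.
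\IF{there is a reason to check}
\STATE Perform a check and let $y$ be its result.
\IF{the exploration coin fired and $y\ne a$}
\STATE $p\leftarrow\min\{1,\;p+1/(pJ)\}$.
\ENDIF
\STATE Update counters and blocks by Definition~\ref{def:block}, and set $a\leftarrow y$.
\ELSE
\STATE Play $a$ for the rest of the slot.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
In a slot in which an agent holds a wrong arm, the update in \textbf{Algorithm~\ref{alg}} raises $p$ by $1/J$ in expectation, apart from the cap. So any $k$ agents who are all uninformed raise their total rate by $k/J$ per slot, although none of them knows $k$ or knows that it is uninformed. This accounting is similar to that of Meyerson's online facility location algorithm \cite{meyerson}.
\end{remark}

\section{Performance Analysis}\label{sec:ana}
\subsection{Regret Upper Bound}
A slot is \emph{clean} if it lies within one phase. The clean slots of one phase form a \emph{stretch}. There are at most $N$ stretches and at most $N-1$ other slots.

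For each honest $v$ and each slot $j$, draw in advance the arms and rewards that a check would use, and let $Y_j^v$ be the result. These blocks of draws are independent of each other and of all coins. The law $\pi_j$ of $Y_j^v$ does not depend on $v$. Let $\cA$ be the event that $Y_j^v$ is the best arm for every honest $v$ and every clean slot $j$.

\begin{lemma}[Checks]\label{lem:check}
$P(\cA)\ge1-1/T$. On $\cA$, an honest agent that checks or holds the best arm in a slot of a stretch holds the best arm in all later slots of that stretch. It changes its arm at most $2N-1$ times in total.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:check}.\end{IEEEproof}

The next three lemmas are conditional on $\cA$. This event is an intersection of events about separate blocks. Under the conditioning the blocks therefore remain independent, and $\pi_j$ becomes a point mass for clean $j$.

\begin{lemma}[Agreement]\label{lem:agree}
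With probability at least $1-1/T$, both of the following hold. No honest agent ever blocks an honest neighbor. In every slot in which two honest neighbors hold different arms, one of them has age at most $2L$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:agree}.\end{IEEEproof}

\begin{lemma}[Cost of alarms]\label{lem:alarm}
At most $3N$ checks of an honest agent $v$ are prompted by honest neighbors, and at most $60N+31Lf_v$ are prompted by faulty neighbors.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:alarm}.\end{IEEEproof}

\begin{lemma}[Discovery time]\label{lem:disc}
Let $\cU$ be a set of $k\ge1$ honest agents and let $S_{\cU}=\min_{u\in\cU}S_u$. Let $Z$ be the number of clean slots at whose start no agent in $\cU$ holds the best arm. Then
\[
\E Z\le5N+8\sqrt{NJ/k}+\frac{6T}{kS_{\cU}}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:disc}.\end{IEEEproof}

\begin{theorem}\label{thm:up}
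Run Algorithm~\ref{alg} on any graph, in any scenario satisfying Assumption~\ref{ass}. Let $v\in\cH$, and let $\cU$ be any set of $k\ge1$ honest agents within distance $r$ of $v$ in $\cG[\cH]$. Then
\begin{equation}\label{eq:up}
R_T^v\le S_v+31BLf_v+14BLN(r+1)+16\sqrt{\frac{BNT}{k}}+\frac{12BT}{kS_{\cU}}.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:up}.\end{IEEEproof}

The algorithm takes neither $N$, $\cG$, $\cH$ nor $\cU$ as an input. The last term of \eqref{eq:up} is the loss caused by an exploration budget that turns out to be too small. It is paid once and does not grow with $N$.

\subsection{Regret Lower Bounds}
From now on, $\Delta\le1/4$, $N\ge2$ and $T\ge8MN$. Then $1\le\rho_v^{\cH}\le\sqrt{MT/N}$. The \emph{base instance} is stationary and Bernoulli, with mean $1/2$ for arm $1$ and $1/4$ for all other arms. To \emph{raise} an arm is to set its mean to $3/4$.

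\begin{theorem}[Cost of distrust]\label{thm:trust}
The following hold for every graph and every policy.
\begin{enumerate}
\item[(a)] Suppose that in some scenario on the base instance, a set $\cU$ of honest agents has total regret $s$. For each $v\in\cU$ there is a scenario with honest set $\cU$ and at most two phases in which
\[
R_T^v\ge\frac18\Big\lfloor\min\Big\{\frac T2,\frac{MT}{32s}\Big\}\Big\rfloor .
\]
\item[(b)] Partition $\cK\setminus\{v\}$ into sets $\mathcal V_0,\dots,\mathcal V_f$, where $f\ge1$ and $f(f+1)\le T$. For some $i$ there is a scenario with honest set $\{v\}\cup\mathcal V_i$ and at most two phases in which $R_T^v\ge f/8$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:trust}.\end{IEEEproof}

Part (a) shows that the last term of \eqref{eq:up} is necessary. For the term $f_v$, let each $\mathcal V_i$ be a star with $MT$ leaves, joined to $v$ only through its center. In the scenario of part (b), $f_v=f$ and $\rho_v^{\cH}\le3$, yet the regret is at least $f_v/8$.

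\begin{theorem}[Cost of monitoring]\label{thm:oracle}
Fix $\cG$, $\cH$ and $N$, and let the faulty agents show the same fixed information in every round. For every policy, even one that knows $\cG$, $\cH$ and $N$, there is a piecewise-stationary instance satisfying Assumption~\ref{ass} with
\[
\sum_{v\in\cH}R_T^v\ge\frac{N}{3072}\sum_{v\in\cH}\rho_v^{\cH}.
\]
Every stationary segment of this instance has length at least $T/(8N)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:oracle}.\end{IEEEproof}

\begin{corollary}\label{cor:low}
Let $1\le Q\le T/32$, and let a policy be $Q$-safe for two phases. For every $\cH$, there is a scenario with honest set $\cH$ and at most $N$ phases whose group regret is at least
\[
c\sum_{v\in\cH}\Big(\frac{MT}{Q}+N\rho_v^{\cH}\Big),
\]
where $c>0$ is an absolute constant.
\end{corollary}

\subsection{The Optimal Trade-off}
Corollary~\ref{cor:low} is tight in two ways. With no faults, it is attained at every level of safety.

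\begin{corollary}[Trade-off on every graph]\label{cor:front}
Let $\sqrt{MNT}\le Q\le T/32$. Run V-Coop with $S_v=MT/Q+\rho_v^{\cK}$, and let an agent block all its neighbors once more than $3N$ of its checks have been prompted. This policy is $\tO(Q)$-safe for $N$ phases. When all agents are honest, each has
\[
R_T^v=\tO\big(MT/Q+N\rho_v^{\cK}\big).
\]
\end{corollary}

By Theorem~\ref{thm:oracle} with $|\cH|=1$, the strongest possible level of safety is of order $\sqrt{MNT}$. At this level, one policy that ignores the graph attains Corollary~\ref{cor:low} for all honest sets at once.

\begin{corollary}[Optimal cooperation without trust]\label{cor:safe}
Run V-Coop with a common budget $S\in[\sqrt{MT/N},T]$. On every graph and in every scenario, each honest agent has
\[
R_T^v=\tO\big(S+N\rho_v^{\cH}+f_v\big).
\]
If all degrees are at most $S$, the following hold up to logarithmic factors.
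\begin{enumerate}
\item[(a)] With $S=\sqrt{MT/N}$, V-Coop is $\tO(\sqrt{MNT})$-safe for $N$ phases. Among all such policies, it has the smallest worst-case group regret for every $\cH$.
\item[(b)] With $S=\sqrt{MT}$, V-Coop is $\tO(\sqrt{MNT})$-safe for all $N$ simultaneously. Among all such policies, it has the smallest worst-case group regret for every $\cH$ and every $N$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}[Proof of Corollaries~\ref{cor:low}--\ref{cor:safe}]See Appendix~\ref{app:cor}.\end{IEEEproof}

\section{Examples}\label{sec:ex}
\textbf{Table~\ref{tab:ex}} evaluates \eqref{eq:rho} up to constant factors. The last column gives the range in which $\sqrt{MT/N}\le N\rho_v^{\cH}$, so that the strongest level of safety does not change the order of the regret.

\begin{table}[ht]
\centering
\caption{Regret per agent when the honest set is known}\label{tab:ex}
\renewcommand{\arraystretch}{1.5}
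\begin{tabular}{|l|c|c|}\hline
Honest subgraph & $N\rho_v^{\cH}$ & Safety is free when\\\hline
Single agent & $\sqrt{MNT}$ & always\\\hline
Clique of size $k$ & $N+\sqrt{MNT/k}$ & $N\ge\min\{\sqrt k,(MT)^{1/3}\}$\\\hline
Long path & $N^{2/3}(MT)^{1/3}$ & $N\ge(MT)^{1/7}$\\\hline
Large grid of fixed dimension $d$ & $N^{\frac{d+1}{d+2}}(MT)^{\frac1{d+2}}$ & $N\ge(MT)^{\frac d{3d+4}}$\\\hline
\end{tabular}
\end{table}

Consider a complete graph with $k$ honest agents and a long horizon. If the honest set is known, cooperation improves on a lone learner by a factor $\sqrt k$. For agents that must never do worse than a lone learner, the optimal factor is $\min\{\sqrt k,N\}$ when $N$ is known and $\min\{\sqrt k,\sqrt N\}$ when it is not. The honest agents may be a small minority. More changes permit a larger speedup because misplaced reliance is paid for once, whereas good neighbors help at every change.

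\begin{remark}
Reference \cite{cheng} states a group regret bound $\mathcal O(KNM\log T+K\sqrt{MT\log T})$, in which $N$ and $\sqrt T$ appear additively. Its derivation does not charge for the rounds between a change and its detection. Theorem~\ref{thm:oracle} gives $\Omega(\sqrt{KMNT})$ on every graph, even with long segments. For fixed $K$ and $M$ and $N=\lfloor T^{1/4}\rfloor$, this exceeds the stated bound. Corollary~\ref{cor:safe}(b) identifies a condition under which the additive form does hold. If $N$ honest agents lie within polylogarithmic distance of $v$ in $\cG[\cH]$, then $R_T^v=\tO(N+\sqrt{MT}+f_v)$, with no knowledge of $N$.
\end{remark}

\section{Conclusion}\label{sec:con}
We determined the trade-off between the gain from cooperation and protection against faulty agents in bandits with a changing best arm. One local policy attains it by watching only the arms that neighbors play.

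The results are tight up to logarithmic factors for fixed $M$ and $\Delta$. The last two terms of \eqref{eq:up} also have the optimal dependence on $M$. The terms in $N(r+1)$ and $f_v$ carry a factor $M$ that our lower bounds do not, and we have not optimized the dependence on $\Delta$. It remains open what happens when the gaps are arbitrarily small, and which regrets can be attained for all honest sets at once when $Q$ is much larger than $\sqrt{MNT}$.

\appendix
\subsection{Proof of Lemma~\ref{lem:check}}\label{app:check}
Fix a clean slot with best arm $a$, and an arm $m\ne a$. The difference between their total rewards in a check is a sum of $n=B-1$ independent variables in $[-1,1]$. Each has mean at least $\Delta/M$ and second moment at most $2/M$. By Bernstein's inequality, the sum is nonpositive with probability at most
\[
\exp\Big(-\frac{(n\Delta/M)^2}{4n/M+4n\Delta/(3M)}\Big)\le\exp\Big(-\frac{n\Delta^2}{6M}\Big)\le e^{-L}.
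\]
A union bound gives $P(\cA^c)\le KJMe^{-L}\le1/T$.

An agent changes its arm only through a check, and on $\cA$ every check in a stretch returns the best arm. So there is at most one change per stretch and one per unclean slot. The remaining claims follow.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:agree}}\label{app:agree}
Let $\cF_j$ be the history up to and including the display round of slot $j$. We use a standard martingale bound.

\begin{fact}\label{fact}
Let $\xi_j\in[0,1]$ be $\cF_{j+1}$-measurable and let $m_j=\E[\xi_j\mid\cF_j]$. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$:
\[
\sum_{j\le n}\xi_j\le1.3\sum_{j\le n}m_j+2L,\qquad\qquad
\sum_{j\le n}m_j\le1.6\Big(\sum_{j\le n}\xi_j+L\Big).
\]
\end{fact}
Indeed, $e^{\lambda\xi}\le1+(e^\lambda-1)\xi$ on $[0,1]$, so $\exp(\lambda\sum\xi_j-(e^\lambda-1)\sum m_j)$ is a supermartingale. Apply Ville's maximal inequality with $\lambda=1/2$ and $\lambda=-1$.

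\emph{No honest neighbor is blocked.} Fix honest neighbors $u$ and $w$. Let $\Phi_j$ be the probability, given $\cF_j$, that $u$ prompts a check of $w$ in slot $j$. It is zero unless $u$ is an informant, and $\Phi_1=0$. Define $\Phi_{J+1}$ by the same rule from the final state. Let $c_j$ be the probability, given $\cF_j$, that $C^{wu}$ increases in slot $j$. We claim that
\begin{equation}\label{eq:key}
\E[\Phi_{j+1}\mid\cF_j]\le2^{1-L}+\tfrac12\Phi_j+2c_j .
\end{equation}

If $u$ is an informant of age $1$ in slot $j+1$, then $\Phi_{j+1}=2^{1-L}$. Let $D$ be the event that it is an informant of age at least $2$. On $D$, the age of $w$ is also at least $2$, so neither agent changed its arm in slot $j$. Hence $u$ was an informant in slot $j$, and $\Phi_{j+1}\le2\Phi_j$. If $\Phi_j=0$, this already proves \eqref{eq:key}.

Otherwise, write $a=a_j^u$ and $b=a_j^w\ne a$. Let $O$ be the event that $w$ has a reason other than $u$ to check in slot $j$. Given $\cF_j$, the event $O$, the coin for $u$, and the results $Y_j^u$ and $Y_j^w$ are independent. Thus
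\[
c_j=\Phi_j\,P(O^c\mid\cF_j)\,\pi_j(a).
\]
Agent $u$ is on probation in slot $j$, so $D$ requires $Y_j^u=a$. On $O$, agent $w$ checks as well, so $D$ also requires $Y_j^w=b$. Since $\pi_j(a)\pi_j(b)\le1/4$,
\[
P(D\mid\cF_j)\le P(O^c\mid\cF_j)\,\pi_j(a)+\tfrac14 .
\]
Multiplying by $2\Phi_j$ proves \eqref{eq:key}. This argument does not require slot $j$ to be clean.

Let $A_n$ and $C_n$ be the two counters after slot $n$, and let $\Sigma_n=\sum_{j\le n}\Phi_j$. Apply the first bound of Fact~\ref{fact} to $\Phi_{j+1}$ and to the increments of $A_n$. Apply the second bound to the increments of $C_n$. Using \eqref{eq:key} and $J2^{1-L}\le1/2$, we obtain with probability at least $1-3e^{-L}$, for all $n\le J$,
\[
\Sigma_n\le1.3\big(\tfrac12+\tfrac12\Sigma_n+3.2(C_n+L)\big)+2L,\qquad A_n\le1.3\Sigma_n+2L .
\]
The first inequality gives $\Sigma_n\le12C_n+20L$. The second then gives $A_n\le16C_n+28L$, so $w$ never blocks $u$.

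\emph{Disagreements are recent.} Suppose no honest neighbor is blocked. Suppose also that in some slot, honest neighbors $u$ and $w$ hold arms $a\ne b$ with ages $2L<x^u\le x^w$. Let $i$ be the last earlier slot in which $u$ had age $L+1$. In slots $i,\dots,i+L-1$, agent $u$ is on probation and prompts $w$ with probability one. Both agents check in all these slots, and neither changes its arm. So $Y_j^u=a$ and $Y_j^w=b$ in $L$ consecutive slots. For given $i,u,w$, the arms $a$ and $b$ are $\cF_i$-measurable, and this event has probability at most $4^{-L}$.

The total failure probability is at most $3K^2e^{-L}+K^2J4^{-L}\le1/T$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:alarm}}\label{app:alarm}
Let $j$ be a slot of a stretch other than its first. An honest informant in slot $j$ either changed its arm in slot $j-1$ or was on probation then. In both cases it checked in slot $j-1$, so it holds the best arm. Thus $v$ holds a wrong arm, and a check corrects it for the rest of the stretch. Honest neighbors therefore prompt at most two checks per stretch and one per unclean slot, which is at most $3N$ in all.

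For a faulty neighbor $u$, the blocking rule ensures $A^{vu}\le30(C^{vu}+L)+1$ at all times. Each credit goes to a single neighbor and coincides with a change of $v$'s arm. So $\sum_uC^{vu}\le2N$ by Lemma~\ref{lem:check}. Summing over the faulty neighbors gives the second bound.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}
Call the slots counted by $Z$ \emph{blind}. Whether slot $j$ is blind is determined by $\cF_j$. Put
\[
P_j=\sum_{u\in\cU}p_j^u,\qquad\theta=\min\{1,\sqrt{Nk/J}\},\qquad\sigma=\max\Big\{\theta,\frac{T}{JS_{\cU}}\Big\}.
\]
The sequence $P_j$ is nondecreasing.

In a blind slot with $P_j\ge\theta$, some exploration coin in $\cU$ fires with conditional probability at least $1-e^{-\theta}\ge\theta/2$. When one fires, the stretch has no further blind slot. This happens at most $N$ times, so the expected number of such slots is at most $2N/\theta$.

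Call a blind slot \emph{low} if $P_j<\theta$. In a low slot, let $D_j$ be the sum of $1/(p_j^uJ)$ over the agents $u\in\cU$ whose exploration coin fires. Put $D_j=0$ in all other slots, and let $V_j=\exp(-\sigma^{-1}\sum_{i<j}D_i)$. Each agent counted in $D_j$ changes its arm. So either $P_{j+1}=P_j+D_j$, or some probability reaches $1$ and no later slot is low. In every low slot we therefore have $\sum_{i<j}D_i\le P_j<\sigma$, and $V_j\ge e^{-1}$.

We have $1/(p_j^uJ\sigma)\le1$, and $1-e^{-z}\ge z/2$ on $[0,1]$. Hence, in a low slot,
\[
\E[e^{-D_j/\sigma}\mid\cF_j]=\prod_{u\in\cU}\Big(1-p_j^u\big(1-e^{-1/(p_j^uJ\sigma)}\big)\Big)\le e^{-k/(2J\sigma)}.
\]
Each low slot thus decreases $V_j$ by at least $e^{-1}(1-e^{-k/(2J\sigma)})$ in conditional expectation. The total decrease is at most $1$. Since $1/(1-e^{-z})\le1+1/z$, the expected number of low slots is at most $e(1+2J\sigma/k)$. Altogether,
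\[
\E Z\le\frac{2N}{\theta}+e+\frac{2eJ\theta}{k}+\frac{2eT}{kS_{\cU}}
\le5N+8\sqrt{NJ/k}+\frac{6T}{kS_{\cU}}.
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}
If $J=0$, then $R_T^v\le T<B$ and the bound holds. Otherwise we condition on $\cA$, which costs at most $1$ in regret. Let $W$ be the number of clean slots at whose start $v$ holds a wrong arm.

\emph{Propagation.} Assume the event of Lemma~\ref{lem:agree}. Suppose that an honest $u$ holds the best arm in slot $j$, and that slots $j$ and $j+2L$ belong to one stretch. We claim that every honest neighbor $w$ of $u$ holds the best arm in slot $j+2L$. If not, Lemma~\ref{lem:check} shows that neither agent changed its arm in slots $j,\dots,j+2L-1$. In slot $j+2L$ they would hold different arms, both of age at least $2L+1$, contradicting Lemma~\ref{lem:agree}.

Apply this along a shortest path in $\cG[\cH]$. Once an agent in $\cU$ holds the best arm, $v$ is wrong in at most $2Lr$ more slots of that stretch. The failure event of Lemma~\ref{lem:agree} contributes at most $J/T\le1$. Hence
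\begin{equation}\label{eq:W}
\E W\le\E Z+2LrN+1 .
\end{equation}

\emph{Number of checks.} By Lemma~\ref{lem:check}, $v$ has at most $2N$ probation periods, which cause at most $4LN$ checks. By Lemma~\ref{lem:alarm}, alarms cause at most $63N+31Lf_v$ checks. For exploration, $\E[p_{j+1}^v-p_j^v\mid\cF_j]\le1/J$ in every slot. The increment is zero in a clean slot in which $v$ holds the best arm. Thus $\E p_j^v\le S_v/T+(\E W+N)/J$ for all $j$. The expected number of exploration checks is therefore at most $JS_v/T+\E W+N$.

\emph{Regret.} A clean slot in which $v$ holds the best arm and does not check has no regret. Any other slot costs at most $B$, as do the rounds after slot $J$. Since $BJ\le T$,
\[
R_T^v\le1+S_v+B\big(2\E W+65N+4LN+31Lf_v\big).
\]
Substituting \eqref{eq:W} and Lemma~\ref{lem:disc} gives
\[
R_T^v\le S_v+B\Big(78N+4LN(r+1)+31Lf_v+16\sqrt{NJ/k}+\frac{12T}{kS_{\cU}}\Big).
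\]
Finally, $L\ge8$ gives $78N\le10LN$, and $B\sqrt J\le\sqrt{BT}$. This proves \eqref{eq:up}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:trust}}\label{app:trust}
Here and in the next proof, we couple two runs by giving them the same internal randomness, and the same reward for each pull whose distribution is the same in both.

\emph{(a)} Let $d=\lfloor\min\{T/2,MT/(32s)\}\rfloor$, with $MT/0=\infty$. We may assume $d\ge1$. In the given scenario, the agents in $\cU$ make $4s$ pulls of arms other than $1$ in expectation. There are at least $MT/4$ pairs $(\tau,m)$ with $1\le\tau\le\lceil T/2\rceil$ and $m\ne1$. Each round lies in at most $d$ windows $[\tau,\tau+d)$. So for some pair, the probability that an agent in $\cU$ pulls $m$ during $[\tau,\tau+d)$ is at most $16sd/(MT)\le1/2$.

Now raise arm $m$ from round $\tau$ on, and make all agents outside $\cU$ faulty. They act exactly as in the given scenario, using simulated rewards from the base instance. The two runs coincide until an agent in $\cU$ pulls $m$ at or after round $\tau$. With probability at least $1/2$, agent $v$ therefore misses the best arm for $d$ rounds. Each round costs at least $1/4$, so $R_T^v\ge d/8$.

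\emph{(b)} Let $d=\lfloor T/(f+1)\rfloor\ge f$. Let $E_0$ be the base instance. For $1\le i\le f$, let $E_i$ raise arm $2$ from round $id+1$ on. In \emph{world $i$}, all agents run the policy, each group $\mathcal V_j$ uses rewards from $E_j$, and $v$ uses rewards from $E_i$. This is a scenario with instance $E_i$ and honest set $\{v\}\cup\mathcal V_i$.

Worlds $0$ and $i$ coincide until $v$ pulls arm $2$ after round $id$. Suppose that in world $0$, for every $i\ge1$, agent $v$ pulls arm $2$ during $(id,(i+1)d]$ with probability at least $1/2$. Then its regret in world $0$ is at least $f/8$. If this fails for some $i$, its regret in world $i$ is at least $d/8\ge f/8$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
All distances are taken in $\cG[\cH]$, and we drop the superscript $\cH$. Put $\Gamma=\sum_v\rho_v$, $n=\lfloor N/2\rfloor\ge N/3$ and $\ell=\lfloor T/n\rfloor\ge T/N\ge8M$. Let $d_v=\lceil\rho_v/4\rceil$, so that $d_v\le\rho_v\le\sqrt{M\ell}<\ell/2$. Let $\mathcal B_v$ be the ball of radius $d_v-1$ around $v$.

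\emph{A packing bound.} By \eqref{eq:rho}, $\rho_v\le\rho_u+\mathrm{dist}(u,v)$. If $u\in\mathcal B_v$, then $\mathrm{dist}(u,v)<\rho_v/4$. Hence $\rho_v\le4\rho_u/3$ and $\mathrm{dist}(u,v)\le\rho_u/3$. Taking $r=\lfloor\rho_u/3\rfloor$ in \eqref{eq:rho} gives $k_r(u)\le9MT/(4N\rho_u^2)$. For every $u$, therefore,
\begin{equation}\label{eq:pack}
\sum_{v:\,u\in\mathcal B_v}\rho_v^2\le\frac{4MT}{N}\le4M\ell .
\end{equation}

\emph{One epoch.} We build the instance from $n$ consecutive epochs of $\ell$ rounds. Suppose the earlier epochs are fixed, and number the rounds of the current epoch from $1$ to $\ell$. We show that some choice for this epoch has group regret at least $\Gamma/1024$ within it.

In the \emph{null run}, the epoch uses the base means. Let $e_u$ be the expected number of times $u$ pulls an arm other than $1$ during this epoch of the null run. If $\sum_ue_u\ge\Gamma/256$, the null choice suffices. Assume otherwise.

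Choose $(\tau,m)$ uniformly among the pairs with $\tau$ an integer in $[\ell/4,\ell/2]$ and $m\ne1$. There are at least $M\ell/16$ such pairs. In the \emph{alternative run}, arm $m$ is raised from round $\tau$ to the end of the epoch. Let $F_v$ be the event that, in the null run, some agent in $\mathcal B_v$ pulls $m$ during $[\tau,\tau+d_v)$. Then
\[
P(F_v)\le\frac{16\rho_v}{M\ell}\sum_{u\in\mathcal B_v}e_u .
\]
Call $v$ \emph{served} if $P(F_v)>1/2$. By \eqref{eq:pack},
\[
\sum_{v\text{ served}}\rho_v\le\frac{32}{M\ell}\sum_ue_u\sum_{v:\,u\in\mathcal B_v}\rho_v^2\le128\sum_ue_u<\frac\Gamma2 .
\]

On $F_v^c$, the following holds for $0\le i<d_v$: every agent within distance $d_v-1-i$ of $v$ has the same state in both runs at the start of round $\tau+i$. For $i=0$ the runs have not yet diverged. If the statement holds for $i$, these agents pull the same arms in both runs, and none pulls $m$. They receive the same rewards and send the same messages. The faulty agents show fixed information, so the statement holds for $i+1$.

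On $F_v^c$, agent $v$ thus misses the best arm for $d_v$ rounds of the alternative run. An agent that is not served has expected regret at least $d_v/8\ge\rho_v/32$. Summing over these agents, some pair $(\tau,m)$ gives group regret at least $\Gamma/64$. We fix that pair.

\emph{All epochs.} Later choices do not affect the regret in earlier epochs, so the total is at least $n\Gamma/1024\ge N\Gamma/3072$. After the last epoch we keep the means constant. The instance has at most $2n\le N$ stationary segments, each of length at least $\ell/4-1\ge T/(8N)$, and its gaps are at least $1/4$.\hfill$\blacksquare$

\subsection{Proof of Corollaries~\ref{cor:low}--\ref{cor:safe}}\label{app:cor}
\emph{Corollary~\ref{cor:low}.} Fix any scenario on the base instance with honest set $\cH$, and let $s_v$ be the regret of $v$ in it. Theorem~\ref{thm:trust}(a) with $\cU=\{v\}$, together with safety, gives $\min\{T/2,MT/(32s_v)\}<8Q+1\le9Q$. Since $9Q<T/2$, we get $s_v\ge MT/(288Q)$ for every $v\in\cH$. Either this scenario or that of Theorem~\ref{thm:oracle} gives the claim, with $c=1/6144$.

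\emph{Corollary~\ref{cor:front}.} Write $\rho_v=\rho_v^{\cK}$. The budgets are admissible because $S_v\le2\sqrt{MT/N}\le T$.

For safety, repeat the proof of Theorem~\ref{thm:up} with $\cU=\{v\}$ and $r=0$. Then $W=Z$, so Lemma~\ref{lem:agree} is not needed. Lemmas~\ref{lem:check} and~\ref{lem:disc} do not depend on blocking. The extra rule limits prompted checks to $3N+1$, which replaces Lemma~\ref{lem:alarm}. Thus \eqref{eq:up} holds without the term in $f_v$. Since $S_v\ge MT/Q$, each remaining term is $\tO(Q)$.

Now let all agents be honest. By Lemma~\ref{lem:alarm}, the extra rule is never triggered on $\cA$, so \eqref{eq:up} applies. For each $u$, let $\cU_u$ be a ball that attains the minimum in \eqref{eq:rho}. Its radius is at most $\rho_u$, and $MT/|\cU_u|\le N\rho_u^2$.

Start at $u=v$. While $\cU_u$ contains an agent $u'$ with $\rho_{u'}<\rho_u/2$, replace $u$ by $u'$. The process stops because every $\rho_u\ge1$. The final ball $\cU=\cU_u$ lies within distance $\rho_v(1+\frac12+\frac14+\cdots)=2\rho_v$ of $v$, and $S_{\cU}\ge\rho_u/2$. With $k=|\cU|$,
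\[
\sqrt{MNT/k}\le N\rho_u\le N\rho_v,\qquad\frac{MT}{kS_{\cU}}\le2N\rho_u\le2N\rho_v .
\]
Theorem~\ref{thm:up} with $r=\lfloor2\rho_v\rfloor$ gives the stated bound.

\emph{Corollary~\ref{cor:safe}.} Apply Theorem~\ref{thm:up} with a ball that attains $\rho_v^{\cH}$. Since $S\ge\sqrt{MT/N}$, we have $MT/(kS)\le\sqrt{MNT}/k\le\sqrt{MNT/k}$. This gives the regret bound.

If all degrees are at most $S$, the term $f_v$ is absorbed. Safety in (a) and (b) follows from $N\rho_v^{\cH}\le\sqrt{MNT}$. In both parts, every competing policy is $Q$-safe for two phases with some $Q=\tO(MT/S)$, $Q\ge1$. If $Q\le T/32$, Corollary~\ref{cor:low} gives the matching lower bound. If $Q>T/32$, then $S=\tO(1)$, and Theorem~\ref{thm:oracle} alone gives it.\hfill$\blacksquare$

\end{document}
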